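\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fista}{\mathrm{FISTA}}
\newcommand{\ip}[1]{\langle #1\rangle}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{An optimal relax-and-split method for\\ separable lower semicontinuous losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $h(Ax)+g(x)$, where $g$ is convex and $h$ is a sum of arbitrary lower semicontinuous functions of one variable. The relax-and-split (RS) method of Zheng and Aravkin alternates a convex solve in $x$ with a proximal sweep over $h$, and reduces a squared stationarity residual at the rate $1/k$. Under the same assumptions, we give a deterministic method with rate $k^{-4/3}$, provided the penalty in the relaxation may be shifted by a fixed small amount.

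For the unrelaxed problem, the method finds an $\eps$-stationary pair with $O(\eps^{-3})$ solves and $O(\eps^{-2})$ sweeps, where the RS bound gives $O(\eps^{-4})$ of each. It needs no continuity or weak convexity of $h$ and no rank condition on $A$, and it returns a Fr\'echet subgradient of $h$ at a single point. A matching lower bound shows that the number of solves is optimal among deterministic methods, up to an absolute constant.
\end{abstract}

\section{Introduction}

Many estimators apply a nonconvex loss or penalty to each of a large number of linear measurements. Each term is a simple function of one variable, but it may have inward kinks, infinite slopes or jumps. These features exclude the usual tools for accelerating first-order methods.

We consider the nonconvex-composite class of Zheng and Aravkin \cite{ZA},
\begin{equation}\label{eq:class}
\min_x\ f(x):=h(Ax)+g(x),\qquad h(w)=\sum_{i=1}^m h_i(w_i),
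\end{equation}
where $A\in\R^{m\times n}$, the function $g$ is convex, and each $h_i:\R\to\R\cup\{+\infty\}$ is lower semicontinuous. In \cite{ZA}, separability makes each iteration cheap but plays no part in the rate. We show that it also reduces the number of iterations.

\subsection{Examples}

\begin{example}[Inward kinks]
Real phase retrieval uses $h_i(t)=||t|-b_i|$, and semi-supervised logistic regression uses $h_i(t)=\log(1+e^{-|t|})$ for unlabeled data \cite{ZA}. These losses are Lipschitz but not weakly convex.
\end{example}

\begin{example}[Sparsity and discrete constraints]
Sparsity of $Ax$ is promoted by $h_i(t)=|t|^q$ with $0<q<1$, or by counting nonzero entries. A constraint $(Ax)_i\in C_i$ is modeled by the indicator of a closed set $C_i\subsetneq\R$. None of these functions is Lipschitz.
\end{example}

\subsection{Accelerating RS}

The relaxation in \cite{ZA} is
\begin{equation}\label{eq:relax}
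\min_w\ p_\nu(w):=h(w)+g_\nu(w),\qquad
g_\nu(w):=\min_x\ g(x)+\frac1{2\nu}\|Ax-w\|^2 ,
\end{equation}
with optimal value $p_\nu^*$. RS is the iteration $w^{k+1}\in\prox_{\nu h}(w^k-\nu\nabla g_\nu(w^k))$. The main theorem of \cite[Section 3.2.1]{ZA} states that
\begin{equation}\label{eq:ZA}
\frac1k\sum_{j=1}^kT_\nu(w^j)\le\frac{2\,[p_\nu(w^0)-p_\nu^*]}{\nu k},
\qquad T_\nu(w):=\dist^2\big(0,\partial h(w)+\nabla g_\nu(w)\big).
\end{equation}

Even an exact stationary point of \eqref{eq:relax} usually has $Ax\ne w$. Little is lost, therefore, if the penalty is replaced by $\|Ax-w-s\|^2/(2\nu)$, where the shift $s$ is no larger than the mismatch one is prepared to accept. We use this freedom to take long steps. The key observation is that a piecewise linear function of one variable has a convex majorant, exact at any chosen center, whose subgradients are all limiting subgradients of the function itself at nearby points. Convex acceleration can then be applied to the majorant.

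\paragraph{Contributions.}
Let $\Delta$ bound the initial gap, and let $\delta$ bound the shift, with $\nu\eps\le\delta\le\sqrt{\nu\Delta}$.
\begin{itemize}
\item Accelerated RS (ARS) reaches squared residual $\eps^2$ with $O(\Delta/(\sqrt{\nu\delta}\,\eps^{3/2}))$ convex solves and $O(\Delta/(\delta\eps))$ proximal sweeps (Theorem~\ref{th:main}). At $\delta=\nu\eps$ this recovers the complexity given by \eqref{eq:ZA}. For larger $\delta$ it saves a factor $\sqrt{\delta/(\nu\eps)}$ in solves and a factor $\delta/(\nu\eps)$ in sweeps.
\item For problem \eqref{eq:class} itself, the shift costs only a constant factor. With both tolerances equal to $\eps$, the exponent falls from $4$ to $3$ for solves and from $4$ to $2$ for sweeps, without any continuity of $h$ (Theorem~\ref{th:orig}).
\item Both bounds on the number of solves are optimal for deterministic methods, even those that know $h$ and $A$ completely (Theorem~\ref{th:lower}). The same theorem shows that without a shift, the rate in \eqref{eq:ZA} cannot be improved.
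\end{itemize}

\subsection{Related Work}

B\"ohm and Wright \cite{BW} obtained complexity $O(\eps^{-3})$ by variable smoothing when $h$ is Lipschitz and weakly convex. Yuan \cite{Yuan} obtained the same order for an ADMM in which one block is convex and Lipschitz. Atenas and Solodov \cite{AS} study splitting without smoothness or weak convexity. The closest complexity results are those of Zhang, Marumo, Pong and Takeda \cite{ZMPT}. They prove $O(\delta^{-1}\eps^{-2})$ for Lipschitz $h$, matching the best earlier bound, and $\tilde O(\eps^{-4})$ for continuous $h$ when $g$ has compact domain. They allow nonlinear maps, nonconvex $g$ and nonseparable $h$. On the class \eqref{eq:class} we improve both exponents and remove the continuity and compactness assumptions. Section~\ref{sec:practical} shows that the improvement persists with their cheaper oracle.

Accelerated methods have been applied to proximal subproblems of weakly convex problems in \cite{CDHS18,KMM}. Lin, Ma and Xu \cite{LMX} reached $\tilde O(\eps^{-5/2})$ in this way under convex constraints. Our outer loop follows that pattern, with a majorant taking the place of weak convexity. We also draw on majorization-minimization \cite{HL}, piecewise linear models from separable programming \cite{Miller}, and the bracketing used in line searches \cite[Section 3.5]{NW}.

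For general Lipschitz functions, dimension-free bounds are known for Goldstein stationarity \cite{ZLJSJ,CMO}. That notion averages subgradients over a ball, and so it accepts the local maximum of $||t|-1|$ at $t=0$. The notion used here involves no averaging.

Our lower bound uses the resisting rotations of \cite{CDHS20} and the splitting of a chain into odd and even links from \cite{WS}. Inserting long inner chains into a nonconvex chain is a device from minimax lower bounds; see \cite{PZL} and its references. Lower bounds for affinely constrained problems in terms of a condition number appear in \cite{LLX}.

\subsection{Road map}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:analysis} develops ARS and states its guarantees, and Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:practical} compares ARS with RS and discusses implementation. The proofs are in the appendices.

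\section{Notation and Preliminaries}\label{sec:notation}

\paragraph{Subdifferentials.}
Norms are Euclidean. We write $\hat\partial h\subset\partial h$ for the Fr\'echet and limiting subdifferentials \cite{RW}. The set $\prox_{\tau h}(t)$ consists of the minimizers of $h(\cdot)+\|\cdot-t\|^2/(2\tau)$. If $w$ belongs to it, then $(t-w)/\tau\in\hat\partial h(w)$.

\paragraph{Partial Minimization.}
The following is assumed throughout.
\begin{assumption}\label{asp:gen}
Each $h_i$ is proper and lower semicontinuous. The function $g$ is proper, closed and convex, and the minimum defining $g_\tau(z)$ is attained for all $\tau>0$ and $z\in\R^m$.
\end{assumption}
A point $x$ attains $g_\tau(z)$ exactly when $u=(z-Ax)/\tau$ satisfies $A^\top u\in\partial g(x)$. In that case
\begin{equation}\label{eq:smooth}
0\le g_\tau(z')-g_\tau(z)-\ip{u,z'-z}\le\frac1{2\tau}\|z'-z\|^2\qquad\text{for all }z'.
\end{equation}
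The left inequality follows from convexity, and the right one from keeping $x$ fixed. Thus $g_\tau$ is convex, $\nabla g_\tau(z)=u$ is $1/\tau$-Lipschitz, and $I-\tau\nabla g_\tau$ is nonexpansive; compare \cite[Theorem 1]{ZA}. The value $p_\tau^*=\inf p_\tau$ is nonincreasing in $\tau$.

\paragraph{Cost.}
A \emph{solve} takes $(\tau,z)$ and returns $g_\tau(z)$ together with a minimizer $x$. A \emph{scalar evaluation} returns a point of $\prox_{\tau h_i}(t)$ for one index $i$, together with the value of $h_i$ there. Any $m$ scalar evaluations count as one \emph{sweep}. An RS iteration costs one solve and one sweep. RS ignores the function values, while ARS uses them.

\paragraph{FISTA.}
Let $Q=q+g_\lambda$, with $q$ finite and convex, and let $z^*$ minimize $Q$. FISTA sets $z^{j+1}=\prox_{\lambda q}(\xi^j-\lambda\nabla g_\lambda(\xi^j))$, where $\xi^0=z^0$ and $\xi^j=z^j+\omega_j(z^j-z^{j-1})$ with the standard weights $\omega_j\in[0,1)$. By \cite[Lemma 2.3 and Theorem 4.4]{BT},
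\begin{align}
Q(z^{j+1})+\frac{\|z^{j+1}-z^j\|^2}{2\lambda}&\le Q(z^j)+\frac{\|\xi^j-z^j\|^2}{2\lambda},\label{eq:energy}\\
Q(z^N)-Q(z^*)&\le\frac{2\|z^0-z^*\|^2}{\lambda(N+1)^2}.\label{eq:fista}
\end{align}
We write $\fista_N(Q,z^0)$ for $z^N$.

\section{Convergence Analysis for ARS}\label{sec:analysis}

Fix $\nu>0$ with $p_\nu^*>-\infty$, and put $\lambda=\nu/2$. Since $h\ge p_\nu^*-g_\nu$, each $h_i$ is bounded below by $-t^2/(2\nu)-C(1+|t|)$ for some $C$. Hence $\prox_{\lambda h_i}$ has nonempty values. A scalar evaluation at $t$ gives a point $P_i(t)\in\prox_{\lambda h_i}(t)$, and with it the Moreau envelope and a slope:
\[
\phi_i(t):=h_i(P_i(t))+\frac{(t-P_i(t))^2}{2\lambda},\qquad
y_i(t):=\frac{t-P_i(t)}{\lambda}\in\hat\partial h_i(P_i(t)).
\]
For $a<b$, let $d_i(a,b):=(\phi_i(b)-\phi_i(a))/(b-a)$.

\subsection{A Piecewise Linear Model and Its Convex Majorants}

Give each coordinate a uniform grid of spacing $\eta$. On a grid cell $[a,b]$, define
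\[
\psi_i(t):=\begin{cases}
\min\{\phi_i(a)+y_i(a)(t-a),\ \phi_i(b)+y_i(b)(t-b)\}&\text{if }y_i(a)>d_i(a,b)>y_i(b),\\
\phi_i(a)+d_i(a,b)(t-a)&\text{otherwise.}
\end{cases}
\]
We call these cells \emph{tents} and \emph{chords}. Tents are needed because a chord across an inward kink may have a slope far from every nearby subgradient. In both cases $\psi_i$ is concave on the cell and equals $\phi_i$ at its ends. Put $\psi(z)=\sum_i\psi_i(z_i)$.

\begin{lemma}\label{lm:model}
For all $\tau>0$ and $z\in\R^m$, we have $\psi(z)+g_\tau(z)\ge p^*_{\lambda+\tau}-m\eta^2/(8\tau)$.
\end{lemma}

The model never changes, so this error is paid only once. This is what allows a coarse grid.

\begin{definition}[Bracket]
In coordinate $i$, an interval $[a,b]$ \emph{brackets} a number $\bar y$ if
\[
y_i(a)\le\bar y\le d_i(a,b)\qquad\text{or}\qquad d_i(a,b)\le\bar y\le y_i(b).
\]
\end{definition}

\begin{lemma}\label{lm:bisect}
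If $[a,b]$ brackets $\bar y$, then so does one of its two halves. Moreover, $|y_i(t)-\bar y|\le(b-a)/\nu$ for some $t\in\{a,b\}$.
\end{lemma}

Let $\psi_i'$ denote the right derivative. For a center $c\in\R^m$, define
\[
\psi_i^c(z_i):=\psi_i(c_i)+\int_{c_i}^{z_i}\theta_i(t)\,dt,\qquad
\theta_i(t):=\begin{cases}\max_{[c_i,t]}\psi_i'&t\ge c_i,\\ \min_{[t,c_i]}\psi_i'&t\le c_i,\end{cases}
\]
and $\psi^c(z)=\sum_i\psi_i^c(z_i)$. For instance, if $\psi_i(t)=||t|-1|$ and $0<c_i<1$, then $\psi_i^c(t)=|t-1|$.

\begin{lemma}\label{lm:major}
The function $\psi^c$ is convex, $\psi^c\ge\psi$, and $\psi^c(c)=\psi(c)$. Let $\bar y\in\partial\psi^c(z)$. Then for each $i$, some cell meeting the closed segment between $c_i$ and $z_i$ either brackets $\bar y_i$ or has an endpoint $t$ with $y_i(t)=\bar y_i$.
\end{lemma}

Together, Lemmas~\ref{lm:bisect} and~\ref{lm:major} turn a subgradient of the majorant into a Fr\'echet subgradient of $h$, to any desired accuracy.

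\subsection{The Algorithm}

Given tolerances with $0<\nu\eps\le\delta$, set
\[
\kappa=\frac{\delta}{\nu\eps},\qquad \mu=\frac\eps\delta,\qquad \eta=\frac{\delta}{4\sqrt m},\qquad
N=\lceil6\sqrt\kappa\,\rceil,\qquad B=\lceil\log_2\kappa\rceil .
\]
Algorithm~\ref{alg:ars} applies FISTA to the strongly convex functions
\[
Q_c(z):=\psi^c(z)+\frac\mu2\|z-c\|^2+g_\lambda(z).
\]

\begin{algorithm}[h]
\caption{Accelerated relax-and-split (ARS)}\label{alg:ars}
\begin{algorithmic}[1]
\Require $w^0$, $\nu$, $\delta$, $\eps$
\State $c\gets c^0:=w^0-\lambda\nabla g_\nu(w^0)$; use the grid $c^0_i+\eta\mathbb Z$ in coordinate $i$
\State $z\gets\fista_N(Q_c,c)$
\While{$Q_c(c)-Q_c(z)>\delta\eps/100$}
\State $c\gets z$; \quad $z\gets\fista_N(Q_c,c)$
\EndWhile
\State repeat $B$ times: $z\gets\fista_N(Q_c,z)$
\State $\xi\gets z$; \quad $z\gets\fista_1(Q_c,\xi)$; \quad $\bar y\gets(\xi-z)/\lambda-\nabla g_\lambda(\xi)-\mu(z-c)$
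\State $x\gets$ a minimizer for $g_\lambda(z)$; \quad $u\gets(z-Ax)/\lambda$
\For{$i=1,\dots,m$}
\State take a cell given by Lemma~\ref{lm:major}; if it brackets $\bar y_i$, halve it $B$ times, keeping a bracket
\State $t_i\gets$ the endpoint whose slope is nearest to $\bar y_i$; \quad $w_i\gets P_i(t_i)$; \quad $y_i\gets y_i(t_i)$
\EndFor
\Ensure $x,w,y,u$
\end{algorithmic}
\end{algorithm}

The model is built only where it is needed, and grid evaluations are stored. The proximal step in FISTA splits into scalar problems that are strongly convex and piecewise quadratic. Each is solved by moving from $c_i$, piece by piece, in the direction of descent. This uses only the cells that meet the segment from $c_i$ to the minimizer.

\subsection{Convergence Analysis}

\begin{definition}[Optimality Condition]
For $\delta\ge0$, let
\[
T_{\nu,\delta}(w):=\inf\big\{\|y+\nabla g_\nu(w+s)\|^2:\ y\in\partial h(w),\ \|s\|\le\delta\big\}.
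\]
\end{definition}
Thus $T_{\nu,0}=T_\nu$, and $\sqrt{T_{\nu,\delta}}\le\sqrt{T_\nu}\le\sqrt{T_{\nu,\delta}}+\delta/\nu$.

\begin{definition}[Stationary Pair]
A pair $(x,w)$ is \emph{$(\delta,\eps)$-stationary} for \eqref{eq:class} if $\|Ax-w\|\le\delta$ and there are $y,u$ with
\[
y\in\partial h(w),\qquad A^\top u\in\partial g(x),\qquad\|y+u\|\le\eps .
\]
\end{definition}
This implies $\dist(0,A^\top\partial h(w)+\partial g(x))\le\|A\|\eps$, which is the criterion of \cite{BW,ZMPT}. Table~\ref{tbl} summarizes the results.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c|c}
&RS solves and sweeps&ARS solves&ARS sweeps\\\hline\hline
Problem \eqref{eq:relax}&$\Delta\nu^{-1}\eps^{-2}$&$\Delta(\nu\delta)^{-1/2}\eps^{-3/2}$ (optimal)&$\Delta/(\delta\eps)$\\\hline
Problem \eqref{eq:class}&$(\Delta/(\delta\eps))^2$&$(\Delta/(\delta\eps))^{3/2}$ (optimal)&$\Delta/(\delta\eps)$\\\hline
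\eqref{eq:class}, Lipschitz $h$&$L\Delta\delta^{-1}\eps^{-2}$&$\sqrt L\Delta\delta^{-1}\eps^{-3/2}$&$\Delta/(\delta\eps)$
\end{tabular}
\caption{Costs up to absolute constants. The RS column is the count given by \eqref{eq:ZA} at the value of $\nu$ used by ARS.}\label{tbl}
\end{table}

\subsubsection{General Case}

\begin{theorem}\label{th:main}
Let Assumption~\ref{asp:gen} hold, let $0<\nu\eps\le\delta$, and suppose that
\[
\max\{p_\nu(w^0)-p_\nu^*,\ \delta^2/\nu\}\le\Delta<\infty .
\]
Then Algorithm~\ref{alg:ars} stops after at most
\[
\frac{1000\,\Delta}{\sqrt{\nu\delta}\;\eps^{3/2}}\ \text{ solves}\qquad\text{and}\qquad\frac{1000\,\Delta}{\delta\eps}\ \text{ sweeps}.
\]
Its output satisfies
\begin{equation}\label{eq:out}
y\in\hat\partial h(w),\qquad A^\top u\in\partial g(x),\qquad\|y+u\|\le\eps,\qquad\|Ax+\nu u-w\|\le\delta .
\end{equation}
In particular, $T_{\nu,\delta}(w)\le\eps^2$.
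\end{theorem}

For fixed $\nu,\delta>0$, a budget of $k$ solves therefore gives $T_{\nu,\delta}=O(k^{-4/3})$, and a budget of $k$ sweeps gives $T_{\nu,\delta}=O(k^{-2})$. As in \eqref{eq:ZA}, neither the dimensions nor the conditioning of $A$ enter the bounds.

\subsubsection{The Unrelaxed Problem}

\begin{theorem}\label{th:orig}
Let Assumption~\ref{asp:gen} hold, let $f(x^0)<\infty$, and let $\Delta\ge\delta\eps>0$ satisfy
\begin{equation}\label{eq:gap}
f(x^0)-p^*_{\delta^2/\Delta}\le\Delta .
\end{equation}
With input $(Ax^0,\ \delta^2/(16\Delta),\ \delta/4,\ \eps)$, Algorithm~\ref{alg:ars} returns a $(\delta,\eps)$-stationary pair for \eqref{eq:class}. It uses $O\big((\Delta/(\delta\eps))^{3/2}\big)$ solves and $O(\Delta/(\delta\eps))$ sweeps.
\end{theorem}

Condition \eqref{eq:gap} holds whenever $\Delta\ge f(x^0)-\inf h-\inf g$. More generally, suppose that some relaxation $p_{\bar\nu}$ is bounded below, as is assumed in \cite{ZA}. Then \eqref{eq:gap} holds for $\Delta\ge f(x^0)-p^*_{\bar\nu}$ and all $\delta\le\sqrt{\bar\nu\Delta}$.

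\subsubsection{Lipschitz Case}

\begin{theorem}\label{th:lip}
Let Assumption~\ref{asp:gen} hold, let $h$ be $L$-Lipschitz, and let $\delta>0$ and $0<\eps\le L$. Suppose that $\Delta:=f(x^0)-\inf f+L\delta$ is finite. With input $(Ax^0,\ \delta/(4L),\ \delta/2,\ \eps)$, Algorithm~\ref{alg:ars} returns a $(\delta,\eps)$-stationary pair for \eqref{eq:class}. It uses $O(\sqrt L\,\Delta\,\delta^{-1}\eps^{-3/2})$ solves and $O(\Delta/(\delta\eps))$ sweeps.
\end{theorem}

\section{A Matching Lower Bound}\label{sec:lower}

Consider deterministic methods that are given $A$, $h$ and all parameters, and that learn about $g$ only through solves. They may use any $\tau>0$ and any $z$ in each solve, and all other computation is free.

\begin{theorem}\label{th:lower}
Let $0<\nu\eps\le\delta$ and $\Delta\ge10^9\delta\eps$. Fix one of the following tasks:
\begin{enumerate}
\item[(a)] return $w$ with $T_{\nu,\delta}(w)\le\eps^2$;
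\item[(b)] return a $(\delta,\eps)$-stationary pair for \eqref{eq:class}.
\end{enumerate}
For every deterministic method there is an instance with $p_\nu(0)\le f(0)\le p_\nu^*+\Delta$ on which the method either fails the task or makes at least
\[
10^{-8}\,\frac{\Delta}{\sqrt{\nu\delta}\;\eps^{3/2}}
\]
solves. In this instance $A$ is orthogonal, $h$ is a separable quadratic, and $g$ is finite, convex and continuously differentiable.
\end{theorem}

Part (a) matches Theorem~\ref{th:main}. Part (b) with $\nu=\delta^2/\Delta$ matches Theorem~\ref{th:orig}. Finally, since $T_\nu\ge T_{\nu,\delta}$, part (a) with $\delta=\nu\eps$ shows that $\Omega(\Delta/(\nu\eps^2))$ solves are needed to reach $T_\nu\le\eps^2$. A dimension-free improvement of the rate in \eqref{eq:ZA} is thus impossible for the unshifted measure.

\section{Comparison and Implementation}\label{sec:practical}

\subsection{Comparison to RS}
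Allowing a shift does not make RS itself faster. Take $m=n=1$, $A=1$, $g=0$, $h(t)=\max\{\Delta-2\eps t,0\}$ and $w^0=0$. Then $g_\nu\equiv0$. For all $k<\Delta/(4\nu\eps^2)$, RS has $w^k=2\nu\eps k$ and $T_{\nu,\delta}(w^k)=4\eps^2$, whatever the value of $\delta$.

\subsection{Avoiding Linear Systems}
In Theorems~\ref{th:orig} and~\ref{th:lip}, each solve can be replaced by one proximal step on $g$, with its value, and a bounded number of products with $A$ and $A^\top$.

Choose $\Lambda>0$ with $\Lambda\ge\|A\|$. Append the rows of $H=(\Lambda^2I-A^\top A)^{1/2}$ to $A$, and give them zero loss. This changes neither $f$ nor $p_\tau^*$. The solve at a point $(z,Hv)$ now has minimizer
\[
\prox_{(\tau/\Lambda^2)g}\big(v+\Lambda^{-2}A^\top(z-Av)\big).
\]
The model vanishes on the new coordinates, so their FISTA updates are linear. They keep the form $Hv$ and can be stored through $v$, with $\|Hv\|^2=\Lambda^2\|v\|^2-\|Av\|^2$. They are discarded from the output, so $H$ is never formed. The result satisfies
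\[
\|Ax-w\|\le\delta,\qquad \dist\big(0,A^\top\hat\partial h(w)+\partial g(x)\big)\le\Lambda\eps ,
\]
and a sweep now means $m+n$ scalar evaluations.

\section{Discussion}
Separability can take the place of weak convexity in the acceleration of relax-and-split. It reduces \eqref{eq:class} to $O(\Delta/(\delta\eps))$ strongly convex subproblems, however irregular the scalar losses are, and it leads to an optimal number of solves.

Several questions are not settled here. The lower bound concerns deterministic methods, and its $h$ is neither Lipschitz nor bounded below. We therefore do not claim optimality on those subclasses, nor for the number of sweeps. The majorant relies on the ordering of the real line, so it does not cover the vector-valued blocks or the trimmed models in \cite{ZA}. We have not optimized the constants or tested the method numerically.

\appendix
\section{Proofs of Section~\ref{sec:analysis}}

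\begin{proof}[Proof of Lemma~\ref{lm:model}]
Round each $z_i$ at random to an endpoint $Z_i$ of its cell, so that $\mathbb EZ_i=z_i$. Then $\mathbb E\|Z-z\|^2\le m\eta^2/4$. Concavity on each cell gives $\psi(z)\ge\mathbb E\sum_i\phi_i(Z_i)$, and \eqref{eq:smooth} gives $g_\tau(z)\ge\mathbb Eg_\tau(Z)-m\eta^2/(8\tau)$. It remains to note that $\sum_i\phi_i(Z_i)+g_\tau(Z)\ge p^*_{\lambda+\tau}$. This holds because, for all $x$ and $w$,
\[
\frac{\|Z-w\|^2}{2\lambda}+\frac{\|Ax-Z\|^2}{2\tau}\ge\frac{\|Ax-w\|^2}{2(\lambda+\tau)}.\qedhere
\]
\end{proof}

In the next two proofs we drop the index $i$ and use the following fact.
\begin{quote}
$(*)$ Suppose a term $\le\bar y$ of a sequence is followed, at some later position, by a term $\ge\bar y$. Then two consecutive terms $\alpha,\beta$ of that stretch, in this order, satisfy $\alpha\le\bar y\le\beta$.
\end{quote}
To see this, take $\beta$ to be the first later term that is $\ge\bar y$.

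\begin{proof}[Proof of Lemma~\ref{lm:bisect}]
Let $t$ be the midpoint, and consider the sequence
\[
y(a),\ d(a,t),\ y(t),\ d(t,b),\ y(b).
\]
Since $d(a,b)$ is the mean of $d(a,t)$ and $d(t,b)$, either bracketing condition gives the hypothesis of $(*)$. Its conclusion says that $[a,t]$ or $[t,b]$ brackets $\bar y$.

Using $P(a)$ as a candidate in the minimization that defines $\phi(b)$, we get
\[
\phi(b)\le\phi(a)+y(a)(b-a)+\frac{(b-a)^2}{2\lambda},
\]
that is, $d(a,b)\le y(a)+(b-a)/\nu$. Exchanging $a$ and $b$ gives $d(a,b)\ge y(b)-(b-a)/\nu$. So the endpoint $a$ works under the first bracketing condition, and $b$ works under the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:major}]
The function $\theta$ is nondecreasing. It is $\ge\psi'$ to the right of $c$ and $\le\psi'$ to the left. This proves the first three claims.

Let $\cdots<t_j<t_{j+1}<\cdots$ be the grid, and form the sequence
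\[
\dots,\ y(t_j),\ d(t_j,t_{j+1}),\ y(t_{j+1}),\ d(t_{j+1},t_{j+2}),\ \dots
\]
Assign to each linear piece of $\psi$ a position in this sequence that holds its slope. A chord on $[t_j,t_{j+1}]$ is assigned $d(t_j,t_{j+1})$. The two pieces of a tent are assigned $y(t_j)$ and $y(t_{j+1})$. Positions are nondecreasing as the pieces go from left to right.

Let $I$ be the closed segment between $c$ and $z$. Let $\alpha$ be the left derivative of $\psi^c$ at $\min I$, and $\beta$ its right derivative at $\max I$. By convexity, $\alpha\le\bar y\le\beta$. By the definition of $\theta$, both $\alpha$ and $\beta$ are slopes of pieces of $\psi$ that meet $I$, and the piece for $\alpha$ can be taken at or before the piece for $\beta$.

If their positions differ, $(*)$ gives a cell that brackets $\bar y$. This cell lies between the cells of the two pieces, inclusive, so it meets $I$. If their positions coincide, then $\bar y$ is the slope of a piece meeting $I$. For a tent piece, $\bar y=y(t)$ at an endpoint of its cell. For a chord on $[a,b]$, we have $\bar y=d(a,b)$, and the definition of a chord gives $y(a)\le\bar y$ or $\bar y\le y(b)$. So that cell brackets $\bar y$.
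\end{proof}

\begin{lemma}\label{lm:fista}
Run FISTA on $Q_c$ from a point $z^0$ with $Q_c(z^0)-\min Q_c\le\Gamma$. Then $Q_c(z^N)-\min Q_c\le\Gamma/4$, and $\|z^{j+1}-z^j\|\le\sqrt{\nu\Gamma}$ for every $j$.
\end{lemma}

\begin{proof}
Strong convexity gives $\|z^0-z^*\|^2\le2\Gamma/\mu$. Since $\lambda\mu N^2=N^2/(2\kappa)\ge18$, the first claim follows from \eqref{eq:fista}. By \eqref{eq:energy} and induction,
\[
Q_c(z^{j+1})+\|z^{j+1}-z^j\|^2/\nu\le Q_c(z^0),
\]
which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $K=\Delta/(\delta\eps)$ and $F=\psi+g_\lambda$. The hypotheses give $1\le\kappa\le K$. Hence $B\le K$ and $N\le7\sqrt\kappa$.

\emph{Number of solves.}
Let $\tilde x$ attain $g_\nu(w^0)$. Then $c^0=(w^0+A\tilde x)/2$, and $c^0$ is a grid point. Therefore
\begin{equation}\label{eq:start}
F(c^0)\le h(w^0)+\frac{\|c^0-w^0\|^2+\|A\tilde x-c^0\|^2}{2\lambda}+g(\tilde x)=p_\nu(w^0).
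\end{equation}
Lemma~\ref{lm:model} with $\tau=\lambda$ gives $\inf F\ge p_\nu^*-\delta^2/(64\nu)$. So $F(c^0)-\inf F\le\frac{65}{64}\Delta$.

Call each run of FISTA in line 2 or line 4 an \emph{epoch}, and let $\Gamma_e=Q_c(c)-\min Q_c$ in epoch $e$. We have $Q_c\ge F$ and $Q_c(c)=F(c)$. By Lemma~\ref{lm:fista}, the output $z$ of the epoch satisfies
\begin{equation}\label{eq:descent}
F(c)-F(z)\ge Q_c(c)-Q_c(z)\ge\tfrac34\Gamma_e .
\end{equation}
Every epoch that passes the test in line 3 lowers $F$ by more than $\delta\eps/100$. So the number $E$ of epochs is finite, and
\[
E\le1+100\cdot\tfrac{65}{64}K\le103K,\qquad \sum_{e=1}^E\Gamma_e\le2\Delta .
\]
Allowing two solves for each test, the total is at most $(E+B)(N+2)+3\le1000K\sqrt\kappa$. This is the stated bound.

\emph{Number of sweeps.}
Each run of FISTA starts where the previous one ended. The iterates $z^j$ of all runs thus form one polygonal path, which contains all the centers. By Lemma~\ref{lm:fista}, epoch $e$ contributes length at most $N\sqrt{\nu\Gamma_e}$. Lines 6 and 7 contribute at most $N\sqrt{\nu\Gamma_E}\,(\frac12+\frac14+\cdots)$. By Cauchy--Schwarz and the identity $\kappa\nu\Delta=K\delta^2$, the total length is
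\[
\ell\le2N\sum_e\sqrt{\nu\Gamma_e}\le14\sqrt{\kappa\nu\cdot103K\cdot2\Delta}\le201K\delta .
\]
Let $\ell_i$ be the total variation of coordinate $i$ along the path, so that $\sum_i\ell_i\le\sqrt m\,\ell$. Only cells meeting the range of that coordinate are used, and they have at most $\ell_i/\eta+3$ endpoints. Including the final bisections, the number of scalar evaluations is at most
\[
\sqrt m\,\ell/\eta+3m+Bm\le808\,mK .
\]

\emph{Accuracy.}
Let $c,\xi,z$ have their final values, and let $z^*$ minimize $Q_c$. The stopping test and \eqref{eq:descent} give $\Gamma_E\le\delta\eps/75$. By Lemma~\ref{lm:fista} and \eqref{eq:energy},
\[
Q_c(z)-Q_c(z^*)\le Q_c(\xi)-Q_c(z^*)\le4^{-B-1}\Gamma_E\le\frac{\Gamma_E}{4\kappa}.
\]
Strong convexity gives $\|c-z^*\|\le\sqrt{2\Gamma_E/\mu}\le\delta/6$ and $\|z-z^*\|\le\delta/12$. Hence $\|z-c\|\le\delta/4$. The step bound in Lemma~\ref{lm:fista} gives
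\[
\frac{\|\xi-z\|^2}{\lambda^2}\le\frac{\Gamma_E}{\nu\kappa}\le\frac{\eps^2}{75}.
\]

Optimality in the proximal step of line 7 says that $\bar y\in\partial\psi^c(z)$. Since $u=\nabla g_\lambda(z)$,
\[
\bar y+u=\frac{(I-\lambda\nabla g_\lambda)(\xi)-(I-\lambda\nabla g_\lambda)(z)}{\lambda}-\mu(z-c).
\]
Nonexpansiveness then gives $\|\bar y+u\|\le\eps/8+\eps/4$.

By Lemmas~\ref{lm:bisect} and~\ref{lm:major}, the points $t_i$ satisfy
\[
|y_i-\bar y_i|\le\frac{2^{-B}\eta}{\nu}\le\frac{\eps}{4\sqrt m},\qquad |t_i-z_i|\le|z_i-c_i|+\eta .
\]
Consequently $\|y+u\|\le5\eps/8$ and $\|t-z\|\le\delta/2$. By construction, $y\in\hat\partial h(w)$ and $A^\top u\in\partial g(x)$. Since $Ax=z-\lambda u$ and $w=t-\lambda y$, the vector
\[
s:=Ax+\nu u-w=(z-t)+\lambda(y+u)
\]
has norm at most $\delta/2+\nu\eps/2\le\delta$. This proves \eqref{eq:out}. Finally, $u=(w+s-Ax)/\nu$ and $A^\top u\in\partial g(x)$ imply $u=\nabla g_\nu(w+s)$. Thus $T_{\nu,\delta}(w)\le\eps^2$.
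\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:orig}]
Let $\nu=\delta^2/(16\Delta)$ and $\delta'=\delta/4$. Then $\delta'^2/\nu=\Delta$ and $\delta'/(\nu\eps)=4\Delta/(\delta\eps)\ge1$. Also
\[
p_\nu(Ax^0)\le f(x^0),\qquad p_\nu^*\ge p_{2\nu}^*\ge p_{16\nu}^*\ge f(x^0)-\Delta .
\]
So Theorem~\ref{th:main} applies with $\delta'$. It gives the stated costs, and $\|Ax-w\|\le\delta/4+\nu\|u\|$.

It remains to bound $u$. At the final point $z$, we have $F(z)\le Q_c(z)\le F(c)\le f(x^0)$ by \eqref{eq:start} and \eqref{eq:descent}. Using $x$ as a candidate for $g_{3\lambda}(z)$ gives $g_\lambda(z)-g_{3\lambda}(z)\ge\nu\|u\|^2/6$. Lemma~\ref{lm:model} with $\tau=3\lambda$ now yields
\[
\frac{\nu\|u\|^2}{6}\le F(z)-\big[\psi(z)+g_{3\lambda}(z)\big]
\le f(x^0)-p^*_{2\nu}+\frac{\delta'^2}{192\nu}\le\frac{193}{192}\Delta .
\]
Hence $(\nu\|u\|)^2\le9\nu\Delta=(3\delta/4)^2$, and $\|Ax-w\|\le\delta$.
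\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lip}]
Let $\nu=\delta/(4L)$ and $\delta'=\delta/2$. From $h(w)\ge h(Ax)-L\|Ax-w\|$ we get $p_\nu^*\ge\inf f-\nu L^2/2$. Thus $p_\nu(Ax^0)-p_\nu^*\le\Delta$. Also $\delta'^2/\nu=L\delta\le\Delta$ and $\delta'/(\nu\eps)=2L/\eps\ge1$. So Theorem~\ref{th:main} applies and gives the costs. Since $\|y\|\le L$, we have $\|u\|\le2L$, and $\|Ax-w\|\le\delta'+2\nu L=\delta$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}

Steps 1 to 4 treat the tolerances $\delta=\eps=1/10$ and any $\nu\le10^{-4}$. Step 5 rescales.

\paragraph{Step 1: the instance.}
Let $M\ge1$ be an integer, let $J$ be the largest even integer with $J^2\le1/\nu$, and put $d=M(J+2)$. Write $a\in\R^d$ as $M$ consecutive blocks $(\alpha_j,r_{j,1},\dots,r_{j,J},\beta_j)$. Set
\[
r_{j,0}=\alpha_j/\sqrt J,\qquad r_{j,J+1}=\beta_j/\sqrt J,\qquad \beta_0=1 .
\]
The \emph{links} are the linear forms $\ell_{j,i}(a)=r_{j,i+1}-r_{j,i}$, for $0\le i\le J$. Define $\sigma$ by $\sigma(0)=0$ and $\sigma'(t)=\min\{\max\{t,0\},1\}$. Put
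\begin{align*}
G_1(a)&=\frac1\nu\sum_{j}\sum_{i\text{ odd}}\ell_{j,i}(a)^2+\sum_{j=1}^M\Big[\tfrac12\min\{\alpha_j,0\}^2+\tfrac12\dist^2(\beta_j,[0,1])-\sigma(\beta_{j-1}+\alpha_j)\Big],\\
G_2(a)&=\frac1\nu\sum_{j}\sum_{i\text{ even}}\ell_{j,i}(a)^2 .
\end{align*}
The function $G_2$ is convex. So is $G_1+\|\cdot\|^2$, because $t^2/2-\sigma(t)$ is convex and $\alpha^2+\beta^2-(\alpha+\beta)^2/2$ is convex.

Let $U\in\R^{3d\times d}$ have orthonormal columns $U_1,\dots,U_d$, and put $\Pi=I-UU^\top$. We mark the two halves of a vector in $\R^{3d}\times\R^{3d}$ by one and two primes. Define
\begin{align*}
Ax&=\tfrac1{\sqrt2}(x'+x'',\ x'-x''),\qquad\qquad h(w)=-\rho\|w'\|^2+\frac1{2\nu}\|w''\|^2,\\
g(x)&=G_1(U^\top x')+G_2(U^\top x'')+\|x\|^2+\|\Pi x'\|^2+\|\Pi x''\|^2 .
\end{align*}
Here $\rho=1/(1+2\nu)$ for task (a), and $\rho=1$ for task (b). Only $g$ depends on $U$. Below, $a=U^\top x'$ and $b=U^\top x''$, and $\alpha_j,\beta_j,r_{j,i}$ refer to $a$.

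\paragraph{Step 2: the gap is at most $502M$.}
Clearly $p_\nu(0)\le f(0)\le0$. Since $\rho\le1$ and $1/(1-2\nu)\le1+4\nu$,
\[
\min_w\ h(w)+\frac{\|z-w\|^2}{2\nu}\ \ge\ -(1+4\nu)\|z'\|^2+\frac{\|z''\|^2}{4\nu}.
\]
For $z=Ax$ we have $\|z'\|\le\|x\|$ and $\|z''\|^2\ge\|a-b\|^2/2$. Hence $p_\nu^*\ge\inf_{a,b}R$, where
\[
R=G_1(a)+G_2(b)+\frac{\|a-b\|^2}{8\nu}-4\nu(\|a\|^2+\|b\|^2).
\]

Let $S_j=\sum_i\ell_{j,i}(a)^2$, $S=\sum_jS_j$ and $D=\sum_j\dist^2(\beta_j,[0,1])$. The even links involve disjoint pairs of coordinates, so
\[
\sum_{j}\sum_{i\text{ even}}\ell_{j,i}(a)^2\le2\nu G_2(b)+4\|a-b\|^2 .
\]
Thus the link terms of $G_1(a)+G_2(b)$, together with $\|a-b\|^2/(16\nu)$, are at least $S/(64\nu)$. Next, $\sigma(t)\le|t|$ gives $\sum_j\sigma(\beta_{j-1}+\alpha_j)\le1+\sqrt{2M}\|a\|$. Finally, $\|a\|^2+\|b\|^2\le3\|a\|^2+2\|a-b\|^2$ and $8\nu\le1/(16\nu)$. Combining these facts,
\[
R\ge\frac{S}{64\nu}+\frac D2-1-\sqrt{2M}\,\|a\|-12\nu\|a\|^2 .
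\]

Summing links and applying Cauchy--Schwarz gives $r_{j,i}^2\le2\beta_j^2/J+2(J+1)S_j$ for $0\le i\le J$. So block $j$ has squared norm at most
\[
5\beta_j^2+4J(J+1)S_j\le5\beta_j^2+6S_j/\nu .
\]
With $\beta_j^2\le2+2\dist^2(\beta_j,[0,1])$, we obtain
\[
\|a\|^2\le10M+10D+\frac{6S}\nu\le10M+384\Big(\frac S{64\nu}+\frac D2\Big).
\]
Since $1/384-12\nu\ge10^{-3}$, it follows that
\[
R\ge10^{-3}\|a\|^2-\sqrt{2M}\,\|a\|-2M\ge-502M .
\]

\paragraph{Step 3: an output $w$ with $w',w''\perp U_d$ fails.}
We first show that, with $u=A\nabla g(x)$,
\begin{equation}\label{eq:force}
\beta_M<1\quad\Longrightarrow\quad\|u'-2(Ax)'\|\ge1/\sqrt6>0.4 .
\end{equation}
Let $j\ge1$ be the first index with $\beta_j<1$, so that $\beta_{j-1}\ge1$. Let $v\in\R^d$ equal $(1,J^{-1/2},\dots,J^{-1/2},1)$ on block $j$ and zero elsewhere. Then $\|v\|^2=3$, and every link vanishes at $v$. Hence $\ip{\nabla G_2(b),v}=0$, and
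\[
\ip{\nabla G_1(a),v}=\big[\min\{\alpha_j,0\}-\sigma'(\beta_{j-1}+\alpha_j)\big]+\big[\min\{\beta_j,0\}-\sigma'(\beta_j+\alpha_{j+1})\big],
\]
where the last term is absent if $j=M$. The first bracket is at most $-1$, because
\[
\sigma'(\beta_{j-1}+\alpha_j)\ge\sigma'(1+\alpha_j)\ge1+\min\{\alpha_j,0\}.
\]
The second bracket is at most $0$. Therefore
\[
\ip{u'-2(Ax)',Uv}=\tfrac1{\sqrt2}\ip{\nabla G_1(a)+\nabla G_2(b),v}\le-\tfrac1{\sqrt2},
\]
which proves \eqref{eq:force}.

Now let $w',w''\perp U_d$. Both halves of $A^\top w$ are then orthogonal to $U_d$ as well. Put $y=\nabla h(w)$.

For task (b), suppose $(x,w)$ is $(0.1,0.1)$-stationary. Then $|\beta_M|\le\|x-A^\top w\|\le0.1$. Since $y'=-2w'$,
\[
\|u'-2(Ax)'\|=\|(y+u)'-2(Ax-w)'\|\le0.3 .
\]
This contradicts \eqref{eq:force}.

For task (a), suppose $T_{\nu,0.1}(w)\le0.01$. The infimum is attained at some $s$. Let $x$ attain $g_\nu(w+s)$. Then $u=A\nabla g(x)=(w+s-Ax)/\nu$ and $\|y+u\|\le0.1$. In this solve, $\beta_M$ is coupled to no other variable. It minimizes
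\[
\tfrac12\dist^2(\beta,[0,1])+\beta^2+\frac{(\beta-\gamma)^2}{2\nu}
\]
for some $|\gamma|\le\|s\|$, so $|\beta_M|\le0.1$. The choice of $\rho$ gives $y'=-2(w+\nu y)'$. Since $Ax-w-\nu y=s-\nu(y+u)$,
\[
\|u'-2(Ax)'\|=\|(y+u)'-2(s-\nu(y+u))'\|\le0.3+0.2\nu .
\]
This again contradicts \eqref{eq:force}.

\paragraph{Step 4: each solve reveals at most one column.}
Since $A$ is orthogonal, a solve at $(\tau,z)$ returns $x=\prox_{\tau g}(\zeta)$ with $\zeta=A^\top z$. Explicitly,
\[
x'=U\prox_{\tau(G_1+\|\cdot\|^2)}(U^\top\zeta')+\frac{\Pi\zeta'}{1+4\tau},
\]
and the same formula holds for $x''$ with $G_2$ and $\zeta''$.

Because $J$ is even, each of $G_1$ and $G_2$ is a sum of functions of disjoint groups of at most two consecutive coordinates. All these functions have zero gradient at the origin, except the function of the first coordinate $\alpha_1$ in $G_1$. So both proximal maps send vectors supported on the first $k-1$ coordinates to vectors supported on the first $k$. It follows that if $U_k,\dots,U_d$ are orthogonal to $\zeta'$ and $\zeta''$, then the minimizer and the value depend only on the query and on $U_1,\dots,U_k$.

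Now run the method. After its $k$th query, for $k\le d$, choose a unit vector $U_k$ orthogonal to $U_1,\dots,U_{k-1}$ and to the vectors $\zeta',\zeta''$ of the first $k$ queries. Answer the query as above. If the method stops after fewer than $d$ solves, choose the remaining columns orthogonal also to $w'$ and $w''$. Each choice imposes at most $3d-1$ linear conditions in $\R^{3d}$, so it is possible. All answers agree with the final $U$. By Step 3, the method either makes at least $d$ solves or fails.

\paragraph{Step 5: scaling.}
Let $\nu,\delta,\eps,\Delta$ be as in the theorem, and put $\kappa=\delta/(\nu\eps)$ and $K=\Delta/(\delta\eps)$. Build the instance above with relaxation parameter $10^{-4}/\kappa$ and with $M=\lfloor K/(502\cdot10^6)\rfloor\ge1$. Replace $h$ and $g$ by
\[
10^6\delta\eps\;h\big(\cdot/(10^5\delta)\big)\qquad\text{and}\qquad10^6\delta\eps\;g\big(\cdot/(10^5\delta)\big).
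\]
This multiplies lengths by $10^5\delta$ and gradients by $10\eps$. The relaxation parameter becomes $\nu$, and the gap is at most $502\cdot10^6M\delta\eps\le\Delta$. Solves for the two instances correspond one to one. A solution of either task with tolerances $(\delta,\eps)$ rescales to a solution with tolerances $(10^{-5},0.1)$, and hence with tolerances $(0.1,0.1)$. Since $J+2\ge100\sqrt\kappa$, the number of solves required is at least
\[
d=M(J+2)\ge10^{-8}K\sqrt\kappa=10^{-8}\,\frac{\Delta}{\sqrt{\nu\delta}\;\eps^{3/2}} .
\]
This completes the proof.\qed

\end{document}
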